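\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Regret}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Unsupervised Sensor Selection on Trees:\\ One, Two and Three Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagnostic and screening systems often have to choose among tests of different cost and accuracy without ever seeing the true state. Hanawal, Szepesv\'ari and Saligrama introduced weak dominance as a condition under which this can be learned in a cascade of tests, and suggested that their results extend to trees. We determine the minimax regret on trees up to logarithmic factors. It depends on how many paths the learner may pay for in a round. With one path, the regret is linear as soon as the tree branches. With two paths, $K$ sensors and $n\ge K^3$ rounds, it is $(n\,2^{\sqrt{\log_2K}})^{2/3}$. With three paths it is $n^{2/3}$, however many sensors there are, but no number of paths avoids a factor $(\log K)^{2/3}$. Under weak dominance, pairwise disagreement probabilities determine the optimal sensor. Even so, reading the sensors only in pairs costs more than any power of a logarithm.
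\end{abstract}

\section{Introduction}
A clinic can send a sample to one of several laboratories, and a checkpoint can route a bag to one of several scanners. Better tests cost more, and the operator seldom finds out which answer was right. Learning the best trade-off in this situation is the problem of unsupervised sensor selection (USS) \cite{HSS}. Its central assumption is \emph{weak dominance} (WD): any sensor dearer than the optimal one disagrees with it with probability at most their difference in cost.

The theory of USS was developed for cascades, where paying for a sensor reveals the outputs of all cheaper ones. Separate laboratories offer no such side observations. They form a tree, in the simplest case a star. The original paper states without proof that its results carry over to trees under a suitably modified WD condition, which it does not spell out \cite[Sections 4 and 6.2]{HSS}. We ask how far this extension can go.

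We keep the WD inequality unchanged and let the learner pay for up to $b$ paths from the root in each round. Let $K$ be the number of sensors, $n$ the number of rounds, and
\[
L=\log_2\min\{K,n^{1/3}\}.
\]
Up to absolute constants, we prove the following bounds on the minimax regret.
\begin{center}
\begin{tabular}{ccc}
\toprule
Paths per round & Lower bound & Upper bound\\ \midrule
$b=1$ & $n$ & $n$\\[3pt]
$b=2$ & $\big(n\,2^{\sqrt L}\big)^{2/3}L^{-1/6}$ & $\big(n\,2^{\sqrt L}\big)^{2/3}L\,(\ln n)^{1/3}$\\[3pt]
$b\ge3$ & $(nL)^{2/3}$ & $n^{2/3}L^2(\ln n)^{1/3}$\\ \bottomrule
\end{tabular}
\end{center}
The lower bounds hold on stars. The upper bounds hold on every tree and come from polynomial time algorithms.

The main result is the middle row, where even the constant in front of $\sqrt L$ is exact. The rate can be understood through a tournament among sensors of similar cost. Near-ties cannot be resolved, so the tolerance doubles at every level. Doubling the tolerance makes comparisons four times cheaper, so level $i$ can afford groups of size $4^i$. After about $\sqrt{L}$ levels one candidate remains, and the tolerance has grown by $2^{\sqrt L}$. We construct instances on which every two-path learner suffers this loss. A third path avoids it, because the learner can then measure, with small variance, how two similar sensors differ in their disagreement with a third.

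Sec.~\ref{sec:setup} gives the model and Sec.~\ref{sec:learn} treats learnability. Sec.~\ref{sec:lower} contains the lower bounds and Sec.~\ref{sec:algo} the algorithms. The longer proofs are in the Appendix.

\subsection{Related Work}
USS and WD are due to Hanawal, Szepesv\'ari and Saligrama \cite{HSS}. For cascades under a strict form of WD, Verma et al.\ \cite{VHSS,VHH} state regret bounds of order $(K\ln n)^{1/3}n^{2/3}$. Verma, Hanawal and Hemachandra \cite{VHH2} drop the cascade, use the same cost-ordered condition as we do, and evaluate their algorithms experimentally. We know of no earlier regret bound under WD for a branching architecture. Such architectures are well studied when labels are available \cite{WTS}.

Two-point feedback also appears in work on ordered experts \cite{Zuo}, and interval queries in work on dynamic pricing \cite{DLS}. Zuo \cite{Zuo} obtains a logarithmic factor in a lower bound by hiding a multiscale bump along a dyadic path. Our Theorem~\ref{thm:lowall} uses the same mechanism. In those problems the feedback measures losses or their differences. A disagreement probability only bounds such a difference, and our main lower bound, Theorem~\ref{thm:lowtwo}, exploits the slack.

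The accumulation of near-ties in tournaments was studied by Ajtai et al.\ \cite{AFHN}. Our merging procedure uses the familiar power-of-two links of monotonicity testing and Clarkson's weight doubling \cite{Cla}. Sampling and multiplicative weights serve a similar purpose in fast hypothesis selection \cite{ASSW,KST}. Our three-path algorithm uses chaining \cite{Dud}.

\section{Background}
We write $[s]=\{1,\dots,s\}$ and $[0]=\emptyset$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In the rate statements we assume $L\ge4$.

The lower bounds use three standard facts \cite[Chapters 14 and 15]{LS}. First, $\KL(p,q)\le\sum_i(p_i-q_i)^2/q_i$. Second, total variation distance is at most $\sqrt{\KL/2}$ (Pinsker's inequality). Third, the divergence between the laws of a learner's history in two environments is the expected sum, in the first environment, of the divergences of the observations it chooses (the chain rule).

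The algorithms need a lower confidence bound that remains valid when the variance is larger than anticipated. The following is a simple variance-penalized estimator in the manner of Catoni \cite{Cat}.

\begin{prop}\label{prop:est}
Let $X\in\{-1,0,1\}$ be random, $0<\sigma\le\min\{1,V\}$ and $\Lambda\ge1$. From $O(V\Lambda/\sigma^2)$ independent copies of $X$ one can compute a number $\hat X$ such that, with probability at least $1-2e^{-\Lambda}$:
\begin{enumerate}
\item[(a)] $\hat X\le\E X$;
\item[(b)] if $\E X^2\le V$, then $\hat X\ge\E X-\sigma$;
\item[(c)] if $X\in\{0,1\}$, then $\hat X\ge\min\{\E X,V\}-\sigma$.
\end{enumerate}
\end{prop}
We call $\hat X$ a \emph{$(V,\sigma)$-estimate} of $X$, and say that it is \emph{valid} if (a)--(c) hold.

\section{Unsupervised Sensor Selection on Trees}\label{sec:setup}
The sensors are the nodes $1,\dots,K$ of a tree with root $1$. Node $v$ has a cost $c_v\ge0$, and $C_x$ is the total cost of the path from the root to $x$. In each round a binary vector $(Y,Y^1,\dots,Y^K)$ is drawn afresh from an unknown distribution. Here $Y$ is the label, which is never revealed, and $Y^x$ is the output of sensor $x$. Put
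\[
\gamma_x=\Prob{Y^x\ne Y},\qquad d(x,y)=\Prob{Y^x\ne Y^y}.
\]
Parents are numbered before their children, and $C_1\le\dots\le C_K$. As in \cite{HSS}, we assume $\gamma_1\ge\dots\ge\gamma_K$. Our lower bounds respect this order of the error rates, and our algorithms do not need it.

Let $c^*=\min_x(C_x+\gamma_x)$, and call $\Delta_x=C_x+\gamma_x-c^*$ the \emph{gap} of $x$. Let $a^*$ be the first sensor with gap zero.

\begin{defi}[Weak dominance \cite{HSS}]
An instance satisfies WD if $d(a^*,y)\le C_y-C_{a^*}$ for all $y>a^*$.
\end{defi}

At the start of each round, a \emph{$b$-path learner} chooses at most $b$ paths from the root and names one sensor on them as its predictor. It sees every output on the union of the paths. It pays the cost of this union, plus $1$ if the predictor is wrong. Its regret $\Regret_n$ is its expected total payment minus $nc^*$. The tree protocol proposed in \cite{HSS} has $b=1$.

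The learner knows the tree, the costs and $n$. The minimax regret is
\[
\Regret^{(b)}_n(K)=\sup_{\text{tree, costs}}\ \inf_{b\text{-path learners}}\ \sup_{\text{WD instances}}\Regret_n ,
\]
where the tree has at most $K$ nodes. Always using the root gives regret at most $n$.

\section{When is USS on a Tree Learnable?}\label{sec:learn}
We begin with the observation that one path is not enough.

\begin{prop}\label{prop:one}
Suppose that some node of the tree has two children. Then there are costs and two WD instances such that every one-path learner has $\Regret_n\ge n/16$ on one of them.
\end{prop}
\begin{proof}
Call the children $x$ and $y$. Let $c_x=1/8$ and $c_y=1/4$, and let all other costs be zero. The label is a fair bit and $Y^y=Y$. Descendants of $x$ copy $Y^x$, and descendants of $y$ copy $Y^y$. All other sensors output a common independent fair bit. In the first instance $Y^x=Y$. In the second, $Y^x$ is $Y$ flipped independently with probability $1/4$.

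We have $a^*=x$ in the first instance and $a^*=y$ in the second. In both, every sensor after $a^*$ agrees with $a^*$, so WD holds. The outputs along any one path have the same law in the two instances. The two gaps of any sensor add up to at least $1/8$, so the two regrets add up to at least $n/8$.
\end{proof}

The proposition also applies to every weakening of WD. One natural weakening imposes the inequality only on descendants of $a^*$. That version is not learnable even if all sensors are read. To see this, take the outputs of the second instance and redefine $Y$ to be $Y^x$ or $Y^y$ according to a fair coin. The law of the outputs is unchanged, but $x$ becomes optimal. This is why we keep the comparisons across branches.

For the positive results, define the \emph{margin} of any two sensors, in either order, by
\[
m(x,y)=d(x,y)-(C_y-C_x).
\]
WD says that $m(a^*,y)\le0$ for $y>a^*$. The triangle inequality for disagreement probabilities gives, for all $x,y,z$,
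\begin{equation}\label{eq:tri}
m(x,z)\le m(x,y)+m(y,z),\qquad \Delta_x\le m(x,y)+\Delta_y .
\end{equation}
Suppose that all margins have been estimated to within $\tau$. Choose the first $x$ whose estimated margins against all later sensors are at most $\tau$. Then $x\le a^*$ and $\Delta_x\le m(x,a^*)\le2\tau$. Hence two paths suffice for sublinear regret, and the remaining question is the rate.

On a cascade, a single round samples every margin. There this rule and Hoeffding's inequality give regret $O(n^{2/3}\ln^{1/3}(Kn))$.\footnote{This contradicts the linear minimax lower bound for cascades stated in \cite[Theorem 3]{HSS} and reused in \cite[Proposition 1]{VHSS}. The two instances in that argument have output laws at distance $\epsilon$, but one of them has gap only $\epsilon$. They yield a lower bound of order $n^{2/3}$.}

\section{Regret Lower Bounds}\label{sec:lower}
Both lower bounds use a star whose leaves we relabel $1,\dots,M$. The root costs nothing. The label and the output of the root are independent fair bits. Independently of them, a set $\cE\subseteq[M]$ is drawn from a law $Q$, and exactly the leaves in $\cE$ are wrong. We always arrange that
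\begin{equation}\label{eq:star}
\tfrac14\le C_x\le\tfrac14+\tfrac1{32}\quad\text{for all leaves }x,\qquad Q(\cE\ne\emptyset)\le\tfrac1{16}.
\end{equation}
Reading a set $A$ of leaves reveals only independent fair bits and the unordered partition $\{A\cap\cE,A\setminus\cE\}$. Let $\KL_A(Q,Q')$ be the divergence between the laws of this partition.

\begin{prop}\label{prop:test}
Let $Q_0,Q_1,\dots,Q_M$ satisfy \eqref{eq:star} with common costs. Let $\kappa>0$ and $0<\epsilon\le1/8$, and suppose that
\begin{enumerate}
\item[(a)] $\frac1M\sum_{z=1}^M\KL_A(Q_0,Q_z)\le\kappa(|A|-1)$ whenever $1\le|A|\le b$;
\item[(b)] each leaf has gap below $\epsilon$ under at most $M/4$ of $Q_1,\dots,Q_M$.
\end{enumerate}
Then every $b$-path learner has regret at least $\frac12\min\{1/(64\kappa),\,n\epsilon\}$ under one of $Q_1,\dots,Q_M$.
\end{prop}

\subsection{Two Paths}\label{sec:lowtwo}
\begin{thm}\label{thm:lowtwo}
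$\Regret_n^{(2)}(K)=\Omega\big((n\,2^{\sqrt L})^{2/3}L^{-1/6}\big)$.
\end{thm}
We give the construction and its key identity here, and finish the proof in the Appendix.

\medskip\noindent{\bf Blocks:}
Let $T\ge2$ be the largest integer with $M:=2^{T(T-1)}\le\min\{K-1,n^{1/3}\}$. Blocks of level $0$ are single leaves. For $1\le i\le T$, a block of level $i$ is the union of $r_i=4^{i-1}$ consecutive blocks of level $i-1$, and is called their \emph{parent}. Since $r_1=1$, blocks of level $1$ are again single leaves. There are $N_i=M2^{-i(i-1)}$ blocks of level $i$.

Let $B_i(x)$ be the block of level $i$ that contains $x$. For $x\ne y$, let $j(x,y)\in\{2,\dots,T\}$ be the lowest level at which $x$ and $y$ share a block.

\medskip\noindent{\bf Costs and weights:}
Put $G_j=1/(32TN_{j-1})$ for $2\le j\le T+1$. Let $g_s=G_{j(s,s+1)}$ for $1\le s<M$, and let $g_0=g_M=G_{T+1}$. The costs are $C_1=1/4$ and $C_{s+1}=C_s+g_s$. The weights are
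\[
w=2^{-11}(Tn2^T)^{-1/3},\qquad w_0=3w,\qquad w_i=2^iw\quad(i\ge1).
\]
They satisfy
\begin{equation}\label{eq:sum}
\sum_{i<j}w_i=(2^j+1)w=w_j+w\qquad(j\ge1).
\end{equation}

\medskip\noindent{\bf Error laws:}
Start with mass $g_s$ on the set $[s]$ for $0\le s\le M$, and put all remaining mass on $\emptyset$. Then make one move for every block $B$ of every level $i<T$. If the parent of $B$ is $\{a+1,\dots,a'\}$, the move is one of the following.
\begin{itemize}
\item \emph{Backward:} transfer mass $w_i$ from $[a]$ to $[a]\cup B$.
\item \emph{Forward:} transfer mass $w_i$ from $[a']$ to $[a']\setminus B$.
\end{itemize}
In $Q_0$ all moves are backward. In $Q_z$ the blocks containing $z$ move forward and the others move backward. The Appendix checks that there is enough mass for these moves. Let $\chi_i(x)=1$ if $B_i(x)$ moves forward, and $\chi_i(x)=0$ otherwise.

\begin{prop}\label{prop:key}
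There is a constant $c_0$ such that every leaf $x$ satisfies
\begin{equation}\label{eq:cost}
C_x+\gamma_x=c_0-2\sum_{i<T}w_i\chi_i(x).
\end{equation}
For leaves $x<y$ with $j=j(x,y)$,
\begin{equation}\label{eq:key}
m(x,y)=2w_{j-1}+2\sum_{i\le j-2}w_i\big(\chi_i(y)-\chi_i(x)\big).
\end{equation}
\end{prop}
\begin{proof}
Before the moves, $\gamma_x=\sum_{s\ge x}g_s$. Thus $C_x+\gamma_x$ is constant, and $m(x,y)=0$ for $x<y$. On mass $w_i$, the move of $B$ flips the outputs of exactly the leaves in $B$. It raises their error rates by $w_i$ if it is backward and lowers them by $w_i$ if it is forward. This gives \eqref{eq:cost}.

The move changes $d(x,y)$ only if $B$ contains exactly one of $x,y$, which requires $i\le j-1$. The change is then $-w_i$ if the source set, $[a]$ or $[a']$, separates $x$ from $y$. Otherwise it is $+w_i$.

For $i=j-1$ the parent contains both leaves, so neither source set separates them. Each of $B_{j-1}(x)$ and $B_{j-1}(y)$ contributes $+w_{j-1}$, whatever its direction.

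For $i\le j-2$ the parent of $B_i(x)$ ends before $y$, so only its forward source separates the leaves. This block contributes $w_i(1-2\chi_i(x))$. The parent of $B_i(y)$ starts after $x$, so only its backward source separates them. This block contributes $-w_i(1-2\chi_i(y))$. Summing gives \eqref{eq:key}.
\end{proof}

The sum in \eqref{eq:key} stops at level $j-2$. A pair of leaves therefore cannot see the directions of the two largest blocks that separate it. It carries information about $z$ only if $z$ lies in one of two blocks that are $r_{j-1}$ times smaller. The price of this concealment is the term $2w_{j-1}$, which threatens WD at $x=z$. By \eqref{eq:sum}, the lower levels just pay for it when the weights double.

\subsection{Any Number of Paths}
\begin{thm}\label{thm:lowall}
For every $b$, $\Regret_n^{(b)}(K)=\Omega\big((nL)^{2/3}\big)$.
\end{thm}
For $K$ of order $n^{1/3}$, this exceeds the cascade upper bound of Sec.~\ref{sec:learn}. Stars are thus harder than cascades even when the learner may buy any set of sensors. In both theorems the hard instances have a unique optimal sensor and satisfy WD strictly, so the bounds also hold under the definition of \cite{VHSS}.

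\section{Algorithms}\label{sec:algo}
Both algorithms explore and then commit. They start by thinning the sensors at a resolution $u\in(0,1]$, using only the costs. Discard all sensors with $C_x>C_1+1$. Group the others by the value of $\lfloor2(C_x-C_1)/u\rfloor$, and keep the last sensor of each group.

\begin{prop}\label{prop:thin}
The number of sensors kept is $M\le\min\{K,3/u\}$. Under WD, one of them, $z$, satisfies $\Delta_z\le u$ and $m(z,y)\le u$ for all $y\ge z$.
\end{prop}
\begin{proof}
There are at most $2/u+1$ groups. The sensor $a^*$ belongs to one of them, since $C_{a^*}-C_1\le\gamma_1-\gamma_{a^*}\le1$. Let $z\ge a^*$ be the sensor kept from that group. By WD, $m(z,a^*)\le2(C_z-C_{a^*})\le u$. Both claims now follow from \eqref{eq:tri}.
\end{proof}

From now on only the kept sensors are used, and $z$ is the sensor of Proposition~\ref{prop:thin}. A \emph{block} $B$ is a run of consecutive kept sensors. Its \emph{width} is $W_B=\max_{x\in B}C_x-\min_{x\in B}C_x$. The widths of disjoint blocks add up to at most $1$. All estimates use fresh rounds and $\Lambda=\ln(2n^3)$.

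\subsection{Algorithm for Two Paths}
To match Theorem~\ref{thm:lowtwo}, a level of the tournament must merge $r$ candidates with nearly $r$ comparisons, and may increase the tolerance only by a factor close to $2$. Using $r^2$ comparisons, or a larger factor, would change the constant in front of $\sqrt L$. We meet both requirements by letting the winner be a mixture of candidates.

\begin{prop}[Merging]\label{prop:merge}
Let $r\ge2$ and $0<\delta\le1$. There is a randomized procedure that, given any array $H(k,l)\in\{0,1\}$, $1\le k<l\le r$, reads $O(r\ln^2r/\delta)$ entries in expectation and returns a distribution $q$ on $[r]$ with the following property. Suppose that $\tau\ge0$, that $\mu(k,l)$ are real numbers, and that
\begin{enumerate}
\item[(i)] $\mu(k,l)\le\mu(k,j)+\mu(j,l)$ for $k<j<l$;
\item[(ii)] $H(k,l)=0$ implies $\mu(k,l)\le\tau$;
\item[(iii)] $k^*$ is an index with $H(k^*,l)=0$ for all $l>k^*$.
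\end{enumerate}
Then, with probability one, $q$ is supported on $[k^*]$ and $\sum_{k<k^*}q_k\,\mu(k,k^*)\le(1+\delta)\tau$.
\end{prop}

The parameters of the algorithm are
\[
T=\lceil\sqrt L\rceil+1,\qquad \delta=1/T,\qquad u=\Big(\frac{T^6\Lambda}{n2^T}\Big)^{1/3},\qquad u_i=(2+3\delta)^iu .
\]

\medskip\noindent{\bf Algorithm 1 (two paths).} If $u_T>1$, always use the root. Otherwise:
\begin{enumerate}
\item Thin the sensors at resolution $u$. Each kept sensor is a block of level $0$, represented by the point mass on it.
\item For $i=1,\dots,T$, form the blocks of level $i$ by joining $4^i$ consecutive blocks of level $i-1$. The last block may have fewer parts. Consider a new block $B$ whose parts are represented, in order, by distributions $\pi_1,\dots,\pi_r$. If $r=1$, set $\pi_B=\pi_1$. Otherwise run the merging procedure and set $\pi_B=\sum_kq_k\pi_k$.

An entry $H(k,l)$ is computed when it is first requested. Take a $(W_B+3u_{i-1},\,\delta u_{i-1})$-estimate of $\ind{Y^x\ne Y^y}$, drawing $x\sim\pi_k$ and $y\sim\pi_l$ independently in every round. Set $H(k,l)=1$ if the estimate exceeds $\E[C_y-C_x]+u_{i-1}$, and $H(k,l)=0$ otherwise.
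\item In every remaining round, use a sensor drawn from the representative of the single block of level $T$.
\end{enumerate}

\begin{thm}\label{thm:uptwo}
On every tree and every WD instance, Algorithm 1 has regret
\[
O\big((n\,2^{\sqrt L})^{2/3}L\,(\ln n)^{1/3}\big).
\]
\end{thm}

\subsection{Algorithm for Three Paths}
With three paths the learner can observe $X=\ind{Y^p\ne Y^x}-\ind{Y^p\ne Y^y}$. Its mean is $d(p,x)-d(p,y)$ and its second moment is $d(x,y)$, however far away $p$ is. By chaining such differences, a candidate $p$ can be tested cheaply against a whole block, and not just against its representative. The tolerance then grows additively.

Let $\ell=\lceil L\rceil+2$, $u=\ell(\Lambda/n)^{1/3}$ and $\sigma=u/\ell$. Write $e(B)$ for the last sensor of a block $B$.

\medskip\noindent{\bf Algorithm 2 (three paths).} If $u>1$, always use the root. Otherwise:
\begin{enumerate}
\item Thin the sensors at resolution $u$. Each kept sensor is a block of level $0$ and represents itself.
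\item For $i=1,\dots,\ell$, join consecutive pairs of blocks of level $i-1$. An unpaired last block is carried up unchanged. For a new block $B$ with left half $B'$ and right half $B''$, let $p=p_{B'}$ be the representative of $B'$ and let $v=(2i-1)u$.
\begin{enumerate}
\item Take a $(W_B+v+2\sigma,\,\sigma)$-estimate $D_0$ of $\ind{Y^p\ne Y^{e(B'')}}$.
\item For each block $J\subseteq B''$ that was formed from two halves $J',J''$, take a $(2W_J+2u,\,\sigma)$-estimate $D_J$ of $\ind{Y^p\ne Y^{e(J')}}-\ind{Y^p\ne Y^{e(J)}}$.
\item For $y\in B''$ let $D(y)=D_0+\sum_{J:\,y\in J'}D_J$. If $D(y)>C_y-C_p+v$ for some $y\in B''$, set $p_B=p_{B''}$. Otherwise set $p_B=p$.
\end{enumerate}
\item In every remaining round, use the representative of the single block of level $\ell$.
\end{enumerate}

\begin{thm}\label{thm:upthree}
On every tree and every WD instance, Algorithm 2 has regret $O\big(n^{2/3}L^2(\ln n)^{1/3}\big)$.
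\end{thm}

The four theorems together give the worst case over all trees.
\begin{cor}
Uniformly over $K\ge n^{1/3}$,
\[
\Regret^{(2)}_n(K)=n^{2/3}\,2^{\frac{2}{3\sqrt3}\sqrt{\log_2n}\,+\,O(\ln\ln n)},
\qquad
\Regret^{(b)}_n(K)=n^{2/3}(\ln n)^{\Theta(1)}\quad(b\ge3).
\]
\end{cor}

\section{Conclusions}
Weak dominance does not make a tree learnable under the one-path protocol. A second path restores learnability, at the price of a factor $2^{(2/3)\sqrt L}$ that is sharp up to logarithms. A third path reduces the price to a power of a logarithm, and further paths cannot remove it entirely. We have not determined the exact logarithmic factors in either case. The separation between two and three paths is asymptotic, and we have not tried to optimize the constants.

\section{Appendix}
\subsection*{Proof of Proposition \ref{prop:est}}
Let $\lambda=\sigma/(8V)\le1/8$, $N=\lceil32V\Lambda/\sigma^2\rceil$ and $Z=X-\lambda X^2$. Let $\bar Z$ be the mean of $N$ copies of $Z$, and put $\hat X=\bar Z-\sigma/4$.

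Since $e^{s-s^2}\le1+s$ for $s\ge-1/2$, we have $\E e^{\lambda Z}\le e^{\lambda\E X}$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, and $Z^2\le2X^2$, we have $\E e^{-\lambda Z}\le e^{-\lambda\E X+3\lambda^2\E X^2}$. Also $\Lambda/(\lambda N)\le\sigma/4$. Two applications of Markov's inequality show that, with probability at least $1-2e^{-\Lambda}$,
\[
\E X-\frac{\sigma}{2V}\,\E X^2-\frac\sigma2\ \le\ \hat X\ \le\ \E X .
\]
This gives (a) and (b). For $X\in\{0,1\}$ the left side equals $(1-\frac\sigma{2V})\E X-\frac\sigma2$, which increases with $\E X$. Replacing $\E X$ by $\min\{\E X,V\}$ gives (c). \qed

\subsection*{Proof of Proposition \ref{prop:test}}
By \eqref{eq:star}, $c^*\le11/32$. Say that a round \emph{spends} $k-1$ if it reads $k\ge2$ leaves, and spends nothing otherwise. The expected excess payment of a round with $k\ge2$ leaves is at least $k/4-11/32\ge(k-1)/8$. In every round the expected excess is also at least the gap of the predictor. The root has gap at least $5/32>\epsilon$.

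Given a learner, define a capped learner that imitates it until the first round that would bring the total spending above $1/(8\kappa)$. From that round on it uses only the root. Let $F_z$ be the fraction of rounds in which the capped learner predicts with a leaf whose gap under $Q_z$ is below $\epsilon$.

Run both learners under $Q_z$ with the same randomness. If they ever differ, the excesses of the original learner add up to at least $1/(64\kappa)$. If they never differ, these excesses add up to at least $n\epsilon(1-F_z)$. Hence the regret of the original learner is at least
\[
(1-\E_zF_z)\min\{1/(64\kappa),\,n\epsilon\}.
\]
Let $P_z$ be the law of the capped learner's history under $Q_z$. By the chain rule and (a), the average of $\KL(P_0,P_z)$ over $z\in[M]$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. By (b), the average of $F_z$ is at most $1/4$ on every history. So the average of $\E_zF_z$ is at most $1/2$. \qed

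\subsection*{Proof of Theorem \ref{thm:lowtwo}}
We use the notation of Sec.~\ref{sec:lowtwo}. The choice of $T$ gives $T(T-1)\le L\le T(T+1)$, so $|T-\sqrt L|\le1$. We first show that
\begin{equation}\label{eq:room}
G_j\ge2^{j+2}r_{j-1}w\qquad(2\le j\le T+1).
\end{equation}
Since $r_{j-1}N_{j-1}=N_{j-2}$, this is equivalent to $32Tw\,2^{j+2}N_{j-2}\le1$. Now $2^{j+2}N_{j-2}=M2^{j+2-(j-2)(j-3)}\le32M$. Also $M\le n^{1/3}$ gives $2^{10}TwM\le\frac12(T^2/2^T)^{1/3}<1$. This proves \eqref{eq:room}.

\medskip\noindent\emph{The laws are well defined.}
Fix $s$, and let $j=j(s,s+1)$, or $j=T+1$ if $s\in\{0,M\}$. A parent that starts at $s+1$ or ends at $s$ has level at most $j-1$. So $[s]$ is a source only for blocks of level $i\le j-2$. At each such level it serves at most $r_{i+1}$ backward moves and one forward move. By \eqref{eq:sum} and \eqref{eq:room}, the mass taken from $[s]$ is at most $(r_{j-1}+1)(2^{j-1}+1)w\le G_j=g_s$.

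Fewer than $N_{j-1}$ indices $s$ have $j(s,s+1)=j$. Hence $\sum_{s=1}^{M-1}g_s\le1/32$ and $\sum_{s=0}^Mg_s\le(T+1)/(32T)\le1/16$. This gives \eqref{eq:star}.

\medskip\noindent\emph{Each $Q_z$ with $z\in[M]$ is a WD instance.}
Let $j=j(s,s+1)$. By \eqref{eq:cost}, \eqref{eq:sum} and \eqref{eq:room},
\[
\gamma_s-\gamma_{s+1}\ge G_j-2(2^j+1)w>0 .
\]
The root has error rate $1/2$, so the error rates are correctly ordered. For a leaf $x\ne z$, we have $\chi_i(x)=0$ exactly when $i<j(x,z)$. So \eqref{eq:cost} shows that $z$ is the unique optimal sensor, and that
\begin{equation}\label{eq:gap}
\Delta_x=2\big(2^{j(x,z)}+1\big)w .
\end{equation}
For $y>z$ and $j=j(z,y)$, equations \eqref{eq:key} and \eqref{eq:sum} give
\[
m(z,y)=2w_{j-1}-2(w_{j-1}+w)=-2w<0 .
\]

\medskip\noindent\emph{Pairs carry little information.}
Fix $x<y$ with $j=j(x,y)$. Write $d_z$ for $d(x,y)$ under $Q_z$. The partition of $\{x,y\}$ is a Bernoulli variable with mean $d_z$. By \eqref{eq:key}, $d_z=d_0$ unless $z\in B_{j-2}(x)\cup B_{j-2}(y)$. These $z$ form a fraction $2/N_{j-2}$ of the leaves. For them,
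\[
|d_z-d_0|\le2(2^{j-1}+1)w\le2^{j+1}w .
\]
Since $C_y-C_x\ge G_j$ and $m(x,y)\ge-2w$, we have $d_z\ge G_j/2$. Also $d_z\le1/16$. The divergence is at most $(d_z-d_0)^2/(d_z(1-d_z))$, and therefore
\[
\frac1M\sum_{z=1}^M\KL_{\{x,y\}}(Q_0,Q_z)\le\frac2{N_{j-2}}\cdot\frac{4^{j+2}w^2}{G_j}=\frac{64\cdot4^{j+2}\,Tw^2}{r_{j-1}}=2^{14}Tw^2=:\kappa .
\]
For a single leaf the divergence is zero.

\medskip\noindent\emph{Conclusion.}
Let $\epsilon=2^{T+1}w$. By \eqref{eq:room}, $\epsilon\le G_T\le1/8$. By \eqref{eq:gap}, a leaf $x$ has gap below $\epsilon$ only if $z\in B_{T-1}(x)$. These $z$ form a fraction $1/r_T\le1/4$ of the leaves. Proposition~\ref{prop:test} gives regret at least
\[
\tfrac12\min\Big\{\frac1{2^{20}Tw^2},\ 2^{T+1}nw\Big\}=2^{-11}\,(n2^T)^{2/3}\,T^{-1/3}.
\]
Since $|T-\sqrt L|\le1$, the theorem follows. \qed

\subsection*{Proof of Theorem \ref{thm:lowall}}
Let $M=\lfloor\min\{K-1,n^{1/3}\}\rfloor\ge15$, $h=1/(32M)$ and $C_x=1/4+(x-1)h$. Let $w=(n\ln M)^{-1/3}/64$, so that $w\le h/2$. Put $f_0=0$, and $f_z(x)=w\ln(1+|x-z|)$ for $z\in[M]$.

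For $1\le s<M$, the law $Q_z$ puts mass $h+f_z(s)-f_z(s+1)\in[h/2,3h/2]$ on $[s]$. It puts the rest on $\emptyset$. Then \eqref{eq:star} holds and the error rates decrease. For $x<y$,
\[
d(x,y)=\gamma_x-\gamma_y=h(y-x)+f_z(x)-f_z(y).
\]
For $z\in[M]$ it follows that $\Delta_x=f_z(x)$, and that $m(z,y)=-f_z(y)<0$ for $y>z$. So WD holds.

Fix $x<y$. If $z$ is at distance $k-1$ from $\{x,y\}$, then $|f_z(x)-f_z(y)|\le w\ln(1+(y-x)/k)$. Each distance occurs for at most four values of $z$. Since $\int_0^\infty\ln^2(1+1/s)\,ds=\pi^2/3$,
\begin{equation}\label{eq:bump}
\frac1M\sum_{z=1}^M\big(f_z(x)-f_z(y)\big)^2\le\frac{14w^2(y-x)}M .
\end{equation}
Let $A=\{x_1<\dots<x_k\}$ with $k\ge2$. The partition of $A$ is either trivial or a split between some $x_i$ and $x_{i+1}$. That split has probability $d(x_i,x_{i+1})\ge h(x_{i+1}-x_i)/2$. The trivial partition has probability $1-d(x_1,x_k)\ge1/2$. By \eqref{eq:bump},
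\[
\frac1M\sum_{z=1}^M\KL_A(Q_0,Q_z)\le(k-1)\frac{28w^2}{Mh}+28w^2\le2^{10}w^2(k-1).
\]
Take $\epsilon=w\ln(M/8)\in(0,1/8]$. A leaf $x$ has gap below $\epsilon$ only if $|x-z|<M/8-1$, which holds for fewer than $M/4$ values of $z$. Proposition~\ref{prop:test} gives regret $\Omega(\min\{w^{-2},nw\ln M\})=\Omega((nL)^{2/3})$. \qed

\subsection*{Proof of Proposition \ref{prop:merge}}
Let $h=\lceil\log_2r\rceil$, $\beta=\delta/(3h)$ and $s=\lceil h/\beta\rceil$. Put $H(k,l)=0$ for $l\le k$. The procedure has two stages.

\medskip\noindent\emph{First stage.}
Start with $S=\emptyset$. For $k=r,r-1,\dots,1$, read $H(k,l)$ for the first, second, fourth, eighth, \dots\ smallest members $l$ of $S$. Add $k$ to $S$ if all these entries are zero. This reads at most $rh$ entries.

By (iii), $k^*\in S$. If the ranks of two members of $S$ differ by a power of two, their entry is zero. Every difference of ranks is a sum of at most $h$ powers of two. So (i) and (ii) give
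\begin{equation}\label{eq:width}
\mu(k,l)\le h\tau\qquad\text{for all }k<l\text{ in }S .
\end{equation}

\medskip\noindent\emph{Second stage.}
Restrict the rows and columns of $H$ to $S$. Give each column weight $1$, and start with an empty list. Treat the rows $k$ in increasing order, as follows.
\begin{enumerate}
\item Draw $\lceil(\ln r)/\beta\rceil$ columns independently, with probabilities proportional to their weights. If $H(k,l)=1$ for one of them, go to the next row.
\item Read the whole row. If it is zero, return the point mass on $k$.
\item If the columns with $H(k,l)=1$ carry more than a fraction $\beta$ of the weight, go to the next row. Otherwise double their weights and append $k$ to the list. If the list now has $s$ members, return the uniform distribution on it.
\end{enumerate}
The last row is zero, so the procedure always returns. A row whose ones carry more than a fraction $\beta$ of the weight reaches step 2 with probability at most $1/r$. Every other row that reaches step 2 is listed or returned. So at most $s+2$ whole rows are read in expectation, and the expected total number of entries read is $O(rh/\beta)=O(rh^2/\delta)$.

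If the procedure reaches row $k^*$, it returns there. Hence $q$ is supported on $[k^*]$. If it returns in step 2 with $k<k^*$, then $H(k,k^*)=0$ and so $\mu(k,k^*)\le\tau$.

Suppose that it returns the list, and that $j$ listed rows have $H(k,k^*)=1$. Column $k^*$ has weight $2^j$, while the total weight is at most $r(1+\beta)^s$. Thus $j\le h+\beta s/\ln2\le3\beta s$. By (ii) and \eqref{eq:width}, the average of $\mu(k,k^*)$ over the list is at most $\tau+3\beta h\tau=(1+\delta)\tau$. \qed

\subsection*{Proof of Theorem \ref{thm:uptwo}}
We start with a bound that serves both algorithms. A round that reads at most three kept sensors has excess payment at most $4$, and every kept sensor has gap at most $2$. Let $N$ be the length of the exploration when it is run to completion. Suppose that there are at most $n^2$ estimates. Then all of them are valid with probability at least $1-1/n$. If on that event the final choice has mean gap at most $\epsilon$, then
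\begin{equation}\label{eq:etc}
\Regret_n\le4\,\E N+n\epsilon+2 .
\end{equation}
This remains true if the exploration is cut off at round $n$.

For Algorithm 1, note that $2^iu\le u_i\le5\cdot2^iu$ for $i\le T$. Moreover
\[
n2^Tu=T^6\Lambda/u^2=(n2^T)^{2/3}T^2\Lambda^{1/3},
\]
which has the order claimed in the theorem. If $u_T>1$, the regret is at most $n\le5n2^Tu$. So assume $u_T\le1$.

By Proposition~\ref{prop:thin}, $M\le3\cdot2^{L+T/3}\le\min\{n,2^{T(T+1)}\}$. There are $\lceil M2^{-i(i+1)}\rceil$ blocks of level $i$, and so just one of level $T$.

For the analysis, imagine that all entries of $H$ are sampled before each merge begins, and that the learner pays only for those it reads. This does not change the law of the run. There are at most $M^2\le n^2$ entries in all.

\medskip\noindent\emph{Correctness.}
Assume that all estimates are valid. Extend $m$ to distributions by averaging over independent draws, so that \eqref{eq:tri} still holds. We claim that the block $B$ of level $i$ that contains $z$ satisfies
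\[
m(\pi_B,z)\le u_i-u .
\]
For $i=0$ both sides are zero. Let $i\ge1$ and $v=u_{i-1}$, and let $z$ lie in part number $k^*$ of $B$. The case of a single part is immediate. Otherwise we check the hypotheses of Proposition~\ref{prop:merge} with $\mu(k,l)=m(\pi_k,\pi_l)$ and $\tau=(1+\delta)v$.

Hypothesis (i) is \eqref{eq:tri}. For (ii), let $p$ be the disagreement probability of $\pi_k$ and $\pi_l$, and let $g\le W_B$ be their mean difference in cost. If $H(k,l)=0$, Proposition~\ref{prop:est}(c) gives
\[
\min\{p,\,W_B+3v\}\le g+(1+\delta)v<W_B+3v .
\]
So the minimum is $p$, and $\mu(k,l)=p-g\le\tau$.

For (iii), let $l>k^*$. The distribution $\pi_l$ is supported on sensors after $z$. By induction and Proposition~\ref{prop:thin},
\[
\mu(k^*,l)\le m(\pi_{k^*},z)+m(z,\pi_l)\le(v-u)+u=v .
\]
By Proposition~\ref{prop:est}(a), $H(k^*,l)=0$.

Proposition~\ref{prop:merge} and \eqref{eq:tri} now give
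\[
m(\pi_B,z)\le\sum_{k<k^*}q_k\,\mu(k,k^*)+m(\pi_{k^*},z)\le(1+\delta)^2v+v-u\le u_i-u .
\]
This proves the claim. By \eqref{eq:tri} and $\Delta_z\le u$, the final distribution has mean gap at most $u_T$.

\medskip\noindent\emph{Length of the exploration.}
A block $B$ of level $i$ reads $O(4^iT^3)$ entries in expectation. Each entry takes $O((W_B+u_{i-1})T^2\Lambda/u_{i-1}^2)$ rounds. Since $4^i/u_{i-1}^2\le4/u^2$, the block takes $O((W_B+u_{i-1})T^5\Lambda/u^2)$ rounds in expectation. Over the blocks of level $i$,
\[
\sum_B(W_B+u_{i-1})\le1+\Big(\frac3u\,2^{-i(i+1)}+1\Big)u_{i-1}=O(1).
\]
Summing over the $T$ levels gives $\E N=O(T^6\Lambda/u^2)$. The theorem follows from \eqref{eq:etc}. \qed

\subsection*{Proof of Theorem \ref{thm:upthree}}
The quantity $n\ell u=\ell^4\Lambda/u^2=\ell^2n^{2/3}\Lambda^{1/3}$ has the order claimed in the theorem. If $u>1$, the regret is at most $n\le n\ell u$. Otherwise $M\le3\cdot2^L\le2^\ell$, so there is one block of level $\ell$. There are at most $\ell M\le n^2$ estimates.

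\medskip\noindent\emph{Correctness.}
Assume that all estimates are valid. Consider the formation of a block $B$ of level $i$, and let $y\in B''$. Descend through the blocks from $B''$ to $\{y\}$. The last sensor of the current block changes exactly when we enter a left half $J'$, and it changes from $e(J)$ to $e(J')$. So the means of the variables estimated in $D(y)$ telescope to $d(p,y)$. There are at most $\ell$ of them. By Proposition~\ref{prop:est}(a), $D(y)\le d(p,y)$.

We claim that $m(p_B,z)\le2iu$ whenever $z\in B$. This is clear at level $0$, and it persists when a block is carried up.

Suppose that $z\in B'$. By induction, $m(p,y)\le2(i-1)u+u=v$ for all $y\in B''$. So the algorithm keeps $p$, and the claim holds. If $z\in B''$ and the algorithm chooses $p_{B''}$, the claim again holds by induction.

It remains to treat the case where $z\in B''$ and the algorithm keeps $p$. Taking $y=e(B'')$ in step (c) shows that $D_0\le W_B+v$. The minimum in Proposition~\ref{prop:est}(c) is then smaller than $W_B+v+2\sigma$, so
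\[
D_0\ge d(p,e(B''))-\sigma .
\]
Next let $z\in J'$. Both $e(J')$ and $e(J)$ lie in $J$, at or after $z$. By Proposition~\ref{prop:thin}, each disagrees with $z$ with probability at most $W_J+u$. So the variable estimated by $D_J$ has second moment
\[
d(e(J'),e(J))\le2W_J+2u .
\]
By Proposition~\ref{prop:est}(b), $D_J$ is at most $\sigma$ below the mean of this variable. Hence
\[
d(p,z)\le D(z)+\ell\sigma\le C_z-C_p+v+u,
\]
that is, $m(p,z)\le2iu$. This proves the claim. By \eqref{eq:tri}, the final sensor has gap at most $(2\ell+1)u$.

\medskip\noindent\emph{Length of the exploration.}
Recall that $Mu\le3$, and fix a level $i$. The parameters $V$ in step (a) add up to at most $1+M(2\ell+1)u=O(\ell)$. In step (b), the blocks $J$ of any one level are disjoint, so their parameters add up to at most $2+2Mu\le8$. There are fewer than $\ell$ such levels. Summing over $i$, all parameters $V$ add up to $O(\ell^2)$. Thus $N=O(\ell^2\Lambda/\sigma^2)=O(\ell^4\Lambda/u^2)$, and the theorem follows from \eqref{eq:etc}. \qed

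\end{document}
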